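# Up-Down Step Sizes Can Be Exponentially Faster than Every Monotone Step Size for SGD with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether raising the step size during a run helps stochastic gradient descent (SGD) to leave bad local minima. The gradient noise is isotropic Gaussian. For every bandwidth $s>1$ and every $n$, we construct a smooth function on $\mathbb R^d$ and a band $[m,sm]$ with the following property. Starting from the origin, a sequence in the band with $n$ increases reaches the basin of the global minimizer in $O(n)$ iterations. Every rule with fewer than $n$ increases, even an adaptive one with steps of any size, stays a constant above the optimal value for $e^{\Omega(d)}$ iterations. The failure probabilities are $O(n)e^{-\Omega(d)}$, and the constants depend only on $s$.

Two further results describe the scope of this effect. The first concerns slowly varying valleys with a one-dimensional floor, entered at a point where all step sizes of the band push the same way. There, slow sweeps between the edges of the band travel as far as any rule in the band, up to a margin. The second concerns Lipschitz objectives with a Lipschitz Hessian in high dimension. There, the height that SGD with predetermined step sizes can climb is at most their upward variation times a logarithmic factor, plus a third-order discretization term. Our construction attains this bound up to the logarithm.

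## 1 Introduction

We consider the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ is smooth, possibly nonconvex, and accessible through noisy gradients. SGD (Robbins and Monro, 1951) iterates
$$x_{t+1}=x_t-\eta(t)\big(\nabla f(x_t)+\xi_t\big),\tag{1}$$
where $\eta(t)\ge0$ is the step size and $\xi_t$ is the noise. Classical theory lets $\eta(t)$ decrease. Cyclical schedules (Smith, 2017) and warm restarts (Loshchilov and Hutter, 2017) instead raise it repeatedly, in the hope of leaving poor local minima. We study what these increases can achieve that a monotone step size cannot.

### 1.1 Theory for Monotone and Non-monotone Step Sizes

Wang and Yuan (2021) introduced bandwidth-based step sizes, which may move freely between two boundary functions. For strongly convex problems they proved an $O(1/T)$ rate throughout the band $[m/t,M/t]$ when $m$ is large enough. They also proposed up-down policies, which jump repeatedly from the lower boundary to the upper one. Wang and Johansson (2021) obtained stationarity rates for nonconvex problems. These guarantees have the same order as those of the monotone boundaries. The advantage of oscillation is seen in the experiments.

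For smooth convex problems, non-monotone schedules with long steps improve the complexity (Altschuler and Parrilo, 2025). The possible gain is polynomial, both with exact gradients (Jeong and Hong, 2026) and with noise (Bai and Zhou, 2026).

For nonconvex problems, large steps can avoid sharp local minima (Kleinberg et al., 2018). The closest result to ours is that of Ozgul et al. (2026), who show that a decaying step size can be exponentially faster than a fixed one for global optimization. Both sides of that comparison are monotone. For finite-state simulated annealing, Hajek and Sasaki (1989) showed that a decreasing temperature need not be optimal.

### 1.2 Motivation

Wang and Yuan end their paper by asking whether intermediate increases of the step size help to avoid saddle points and bad local minimizers. We address the part about local minimizers.

An increase always has a natural competitor: start with the larger step size and lower it later. A convincing answer must therefore defeat every monotone rule, including rules that know $f$ and watch the iterates. To our knowledge, no exponential separation of this kind has been proved for SGD. We also want to know whether a narrow band suffices, whether the hundredth increase can matter as much as the first, and how much one increase can accomplish.

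### 1.3 Main Contributions

Table 1 summarizes the results. All of them assume isotropic Gaussian noise.

First, we prove an exponential separation with an exact threshold. For any $n$ prescribed rises between small step sizes, we build an objective that is solved by every sequence that makes these rises, holds each level long enough, and stays below the top of the band. Any rule that solves it in subexponential time must make essentially the same rises in the same order.

Second, we show that in a slowly varying valley the rises need not be tuned. Repeated sweeps across the band pass every obstacle that some rule in the band can pass, up to a margin and a condition at the starting point.

Third, we bound the height that SGD with predetermined step sizes can climb on a general objective. The leading term is the upward variation of the step size.

| Objective | Step sizes | Result | Statement |
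|---|---|---|---|
| Constructed valley | $n$ sustained rises in a band | global basin in $O(n)$ iterations | Theorem 1, Corollary 1 |
| The same valley | any rule with fewer than $n$ increases | trapped for $e^{\Omega(d)}$ iterations | Theorem 1, Corollary 1 |
| Any slowly varying valley | any rule in a band | sweeps go as far, up to a margin | Theorem 2 |
| Lipschitz, with Lipschitz Hessian | predetermined | ascent bounded by upward variation and a cubic term | Theorem 3, Corollary 2 |

*Table 1: Summary of the results.*

Several ideas come from earlier work.

- Noise pushes a particle toward the wider parts of a channel (Zwanzig, 1992). Blanc et al. (2020) and Li et al. (2022) derive the corresponding drift for SGD.
- Valley models of training appear in Wen et al. (2024) and Liu et al. (2025). The latter also discuss trapping by this drift.
- Transport by an oscillating temperature is the temperature ratchet of Reimann et al. (1996).
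- Our proofs use a perturbed test function (Kushner, 1984) and a comparison of paths with their time reversals (Crooks, 1998).

**Organization.** Section 2 gives the assumptions and three lemmas. Section 3 presents the separation, Section 4 treats general valleys, and Section 5 treats general objectives. Section 6 concludes. The proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm. An *increase* is an index $t$ with $\eta(t+1)>\eta(t)$. A *block* is a set of consecutive iterations, and its *mass* is the sum of its step sizes. For blocks, $I<J$ means that $I$ ends before $J$ begins.

## 2 Preliminaries

**Assumption 1 (noise).** The $\xi_t$ are independent with law $N(0,I/d)$, and $x_1$ is deterministic.

Thus $\mathbb E\|\xi_t\|^2=1$. Variance $\sigma^2$ reduces to this case by replacing $f$ with $f/\sigma$ and $\eta$ with $\sigma\eta$.

A *rule* chooses $\eta(t)\ge0$ as a measurable function of $\xi_1,\dots,\xi_t$ and of independent internal randomness. It may depend on $f$, and it sees the current stochastic gradient before choosing the step.

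We next define valleys. For each $K\ge1$, fix a smooth function $\phi:[0,\infty)\to[0,\infty)$ with $|\phi'|\le1$ such that

- $\phi(\theta)=\theta$ on $[0,6K]$, and $\phi\ge6K$ on $[6K,\infty)$;
- $\phi'<0$ on $[8K,32K^2]$, and $\phi$ is constant on $[33K^2,\infty)$.

**Assumption 2 ($K$-valley).** Let $d\ge2$ and write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$. For some $M,\alpha>0$,
$$f(y,z)=\frac M4\,U(p)+\frac M4\,\phi\!\left(\frac{2z^\top A(p)z}{M}\right),\qquad p=2y\sqrt{\alpha/M}.\tag{2}$$
Here $U$ is real valued, $A$ is a symmetric matrix, both are $C^2$, and
$$I\preceq A\preceq KI,\qquad |U'|,\ |U''|,\ \|A'\|,\ \|A''\|\le K.$$
The starting point satisfies $y_1=0$ and $\|z_1\|^2\le M$.

In the tube $\|z\|^2\le3M$ we have $f=\frac M4U(p)+\frac12z^\top A(p)z$. So $U$ describes the height of the floor and $A$ the sharpness of the walls. A small $\alpha$ means that both vary slowly. The function $\phi$ caps the walls, which makes the gradient globally Lipschitz.

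Let $p_t$ be the value of $p$ at $x_t$, and put $v_t=\|z_t\|^2/M$ and $h_t=\eta(t)/M$. Define
$$S(p)=\frac1d\ln\det A(p),\qquad D(p,h)=-U'(p)-hS'(p).$$
The first lemma shows that $D$ is the drift along the floor. Larger steps give more weight to flatness and less to height.

**Lemma 1.** For every $K$ there is $c_0\in(0,1)$ with the following property. Let Assumptions 1 and 2 hold with $M\le\alpha\le c_0\gamma$ for some $\gamma\in(0,1]$, and put $\omega=\gamma/(16K^2)$. There is a corrected position $P_t$, a function of $x_t$, with $|P_t-p_t|\le\omega$ whenever $v_t\le4K$. For every rule and every $T$ there is an event $\mathcal E_T$ with
$$\Pr(\mathcal E_T)\ge1-14T\exp\!\big(-\alpha^3Md/(10K^2)\big)\tag{3}$$
on which the following hold for all $t\le T$.

(a) If $v_t\ge4K$, then $v_{t+1}\ge4K$.

(b) If $v_t\le1$ and $\eta(t)\le M$, then $v_{t+1}\le1$.

(c) If $v_t,v_{t+1}\le4K$, then $|P_{t+1}-P_t|\le\omega$, and every $q$ with $|q-P_t|\le\omega$ satisfies
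$$\big|P_{t+1}-P_t-\alpha\eta(t)D(q,h_t)\big|\le\frac\gamma4\,\alpha\eta(t)(1+h_t).\tag{4}$$

Estimate (4) holds at each single iteration, with the current step size. This is what allows us to treat arbitrary rules. Part (a) says that an iterate thrown over the wall does not return.

The next two lemmas hold in the setting of Lemma 1, on $\mathcal E_T$, for iterates up to time $T+1$.

**Lemma 2 (crossing).** Let $q_1\ge\gamma$ and $q_{j+1}\ge q_j+\gamma$ for $1\le j<N$. If $v_t<4K$ and $p_t\ge q_N+\gamma$, then there are times $\tau_1<\dots<\tau_N<t$ with
$$D(q_j,h_{\tau_j})>-\frac\gamma4(1+h_{\tau_j}),\qquad j=1,\dots,N.$$

**Lemma 3 (passage).** Suppose that all $h_t$ lie in a set $H\subseteq[0,1]$. Call $u$ a *door* if $D(u,h)\ge\gamma$ for all $h\in H$. Let $u$ be a door and let $P_{t_0}\ge u-\omega$.

(a) $P_t\ge u-\omega$ for all $t\ge t_0$.

(b) Let $u'>u$, and let $J\subseteq[t_0,T]$ be a block of mass at least $2(u'-u+1)/(\gamma\alpha)$. If $D(q,h_t)\ge\gamma$ for all $q\in[u,u']$ and $t\in J$, then $P_t>u'+\omega$ for some $t\le\max J+1$.

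The lemmas are proved in Appendix A.

## 3 An Exponential Separation from Monotone Step Sizes

We build a valley from two kinds of gate. In the first kind the floor descends while the walls become sharper, so only small steps pass. In the second kind the floor rises while the walls flatten, so only large steps pass. Alternating the two forces the step size to oscillate. The proofs for this section are in Appendix B.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $n\ge1$, $0<\gamma\le1/4$ and $0<M\le c\gamma$. Choose levels
$$0\le a_i<b_i\le M,\qquad b_i-a_i\ge4\gamma M,\qquad i=1,\dots,n.$$
Then there is a $C^\infty$ function $f$ on $\mathbb R^d$ with a $C$-Lipschitz gradient, a unique global minimizer $x^*$ with $f(x^*)=0$, and at least $n$ other strict local minimizers. On a neighborhood $\Omega$ of $x^*$, $f$ is a strongly convex quadratic and $f\le3M/4$.

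Let Assumption 1 hold with $x_1=0$. For every rule and every $T$, both statements below hold with probability at least $1-14T\exp(-c\gamma^3Md)$.

1. **The rises suffice.** Suppose that $\eta(t)\le M$ for all $t\le T$. Suppose also that there are blocks $I_1<J_1<\dots<I_n<J_n$, each of mass at least $C\gamma^{-2}$, with $\eta\le a_i$ on $I_i$ and $\eta\ge b_i$ on $J_i$. Then $x_t\in\Omega$ for every $t\le T+1$ such that the iterations after $J_n$ and before $t$ have mass at least $Cn\gamma^{-3}$.

2. **The rises are necessary.** If $f(x_t)<3M/2$ for some $t\le T+1$, then there are times $t_1<t_1'<\dots<t_n<t_n'<t$ with
$$\eta(t_i)<a_i+2\gamma M\le b_i-2\gamma M<\eta(t_i').$$

Part 2 places no bound on the step sizes. Part 1 allows any behavior below $M$ between the blocks. Taking all the rises in one band gives the following corollary.

**Corollary 1.** For every $s>1$ there are $M,c_s,k_0>0$ and an integer $C_s$, depending only on $s$, with the following property. Let $m=M/s$. For all $n\ge1$ and $d\ge2$ there is a function $f$ as in Theorem 1 on which SGD, under Assumption 1 and from $x_1=0$, behaves as follows.

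1. Suppose that a predetermined sequence in $[m,M]$ spends $C_s$ consecutive iterations in the lowest quarter of the band, later spends $C_s$ consecutive iterations in the highest quarter, and does this $n$ times in succession. Then, after $C_sn$ further iterations, $\Pr(x_t\in\Omega)\ge1-14te^{-2c_sd}$ at each time $t$.

2. One such sequence has exactly $n$ increases and reaches this stage at time $t_0=3C_sn+1$. Continue it by $\eta(t_0+k)=Mk_0/(k_0+k)$. Then for all $k\ge1$ and $\varepsilon>0$,
$$\Pr\big(f(x_{t_0+k})>\varepsilon\big)\le\frac{C_s}{\varepsilon k}+14(t_0+k)e^{-2c_sd}.$$

3. Every rule with fewer than $n$ increases satisfies
$$\Pr\Big(\min_{t\le e^{c_sd}}f(x_t)<3M/2\Big)\le14e^{-c_sd}.$$
So does every rule that crosses the middle quarter of the band upward fewer than $n$ times.

For $n=1$, part 3 covers constant steps, polynomial and step decay, cosine decay, AdaGrad-Norm and reduce-on-plateau rules, with any initial value. For $n=2$ it also covers every warm-up followed by a decay. Part 1 covers triangular cycles and cosine restarts between $m$ and $M$ with a sufficiently long period. The bandwidth can be as small as we like, for example $s=1.01$, at the cost of worse constants.

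**Remark 1 (decaying bands).** Theorem 1 applies to the $1/t$ up-down policies of Wang and Yuan (2021). These hold each value for an epoch and jump upward at prescribed nodes. Let $a_i$ and $b_i$ be the values just before and after the $i$-th jump. Let $M$ be the largest step and $\gamma=\min_i(b_i-a_i)/(4M)$. Rescaling the policy does not change $\gamma$, so the hypotheses hold when the initial step is small enough and the epochs are long enough.

**Remark 2 (perturbations).** The proof of Lemma 1 uses the noise only through the three inequalities (7), whose tolerance is $\zeta=\alpha^{3/2}M^{1/2}$. Adding a non-anticipating error of norm at most $\zeta$ to each gradient changes this tolerance to at most $5K\zeta$, which only requires a smaller $c_0$. The conclusions therefore survive small gradient errors, including errors that break the symmetry of the construction.

## 4 The Up-Down Policy in a General Valley

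In Theorem 1 the objective is chosen after the levels. We now fix an arbitrary valley and a band $[m,M]$, and ask how far SGD can be driven along the floor. Since $D$ is affine in $h$, the largest drift available in the band is
$$D^+(p)=\max\{D(p,m/M),\,D(p,1)\}.$$

**Theorem 2.** Let Assumptions 1 and 2 hold with $M\le\alpha\le c_0\gamma$ and $\gamma\in(0,1]$. Let $0<m<M$ and $q\ge\gamma$. For every rule with values in $[m,M]$, the following hold on the event $\mathcal E_T$ of Lemma 1.

1. If $D^+(q)\le-\gamma$, then $p_t<q+\gamma$ for all $t\le T+1$.

2. Suppose that $D^+\ge3\gamma$ on $[0,q]$, and that $D(0,m/M)$ and $D(0,1)$ are both at least $2\gamma$. Define a *sweep* as a block with $\eta\le m+\gamma M/K$ and a later block with $\eta\ge M-\gamma M/K$, each of mass at least $2(q+1)/(\gamma\alpha)$. If $\lceil4K^2q/\gamma\rceil$ successive sweeps are completed by time $T$, then $p_t\ge q$ for some $t\le T+1$.

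The proof is in Appendix C. Suppose that the whole band pushes forward at the start. Apart from the borderline range $-\gamma<\min D^+<3\gamma$, there are then two cases. If some point pushes back at every step size of the band, it stops every rule for a time exponential in $d$. Otherwise, alternating between $m$ and $M$ reaches $q$ in
$$O\!\left(\frac{K^2(q+1)^2}{\gamma^2\alpha m}\right)$$
iterations. This count does not depend on $d$. The schedule needs neither the positions of the gates nor their thresholds.

## 5 The Height That SGD Can Climb on a General Objective

We now drop the valley structure. For predetermined step sizes, define the *upward variation*
$$V=\sum_{t=1}^T\max\{\eta(t)-\eta(t-1),\,0\},\qquad \eta(0)=0.$$
A warm-up followed by a decay has $V$ equal to its peak value. Each further cycle in a band $[m,M]$ adds at most $M-m$. The proofs for this section are in Appendix D.

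**Theorem 3.** Let Assumption 1 hold. Suppose that $\|\nabla f\|\le G$ and that $\nabla^2f$ is $\rho$-Lipschitz, and put $\Gamma=G+2$. For any predetermined positive step sizes, with probability at least $1-3T^2e^{-d/8}$,
$$\max_{t\le T+1}f(x_t)-f(x_1)\le V\big(\ln T+3\Gamma^2\big)+\frac{\rho\Gamma^3}{12}\sum_{t=1}^T\eta(t)^3.\tag{5}$$

For an $L$-smooth function, the usual descent lemma allows an ascent of order $L\sum_t\eta(t)^2$. This is a constant when the steps are of order $T^{-1/2}$. For fixed $G$ and $\rho$, and $d\gg\ln T$, Theorem 3 shows that a monotone sequence of that order climbs only $O(\ln T/\sqrt T)$. A higher barrier requires more upward variation. The next result shows that this variation can be converted into height at a constant rate.

**Corollary 2.** Let $s>1$, $n\ge1/(s-1)$ and $d\ge2$, and let $M$ be small enough in terms of $s$. There are an objective with $G\le1$ and a sequence in $[M/s,M]$ of length $T\le C_s'n/M$ such that
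$$V\ge n(M-M/s),\qquad \rho\sum_{t\le T}\eta(t)^3\le C_s'\sqrt M\,V.$$
Under Assumption 1 with $x_1=0$, with probability at least $1-14Te^{-c_s'Md}$,
$$\max_{t\le T+1}f(x_t)-f(x_1)\ge V/256.$$
Here $c_s',C_s'>0$ depend only on $s$.

For small $M$ the cubic term is negligible in this example. Hence the first term of (5) is sharp up to the logarithm and an absolute constant.

## 6 Conclusion

For SGD with isotropic Gaussian noise, intermediate increases of the step size can be indispensable for global optimization. A single additional increase, inside an arbitrarily narrow band, can reduce the running time from exponential in the dimension to independent of it. In slowly varying valleys, plain sweeps across the band obtain this benefit without knowing where the obstacles are. For general objectives and predetermined steps, the upward variation limits the barriers that can be crossed, up to the discretization term.

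The separating function is constructed, and we do not claim that neural network losses contain such gates. The mechanism can also carry the iterate uphill when nothing better lies beyond. Momentum, coordinatewise step sizes and state-dependent noise are not treated. It remains open whether Theorem 2 has an analogue for floors of higher dimension.

## Appendix A.

**Proof of Lemma 1.** The notation $O(\cdot)$ hides constants that depend only on $K$, and $c_0$ is taken small in terms of $K$. Put $\zeta=\alpha^{3/2}M^{1/2}$ and $r=2\sqrt{KM}$. Then $v\ge4K$ is equivalent to $\|z\|\ge r$.

*The corrected position.* Since $A\succeq I$, the equation $AX+XA=Y$ has the unique solution $X=\int_0^\infty e^{-uA}Ye^{-uA}du$, and $\|X\|\le\|Y\|/2$. Let $B(p)$ be the symmetric solution of
$$AB+BA=2A'.\tag{6}$$
Then $\|B\|\le K$. Differentiating (6) gives $AB'+B'A=2A''-A'B-BA'$, so $\|B'\|\le2K^2$. Multiplying (6) by $A^{-1}$ and taking traces gives $\operatorname{tr}B=\operatorname{tr}(A^{-1}A')=d\,S'$. Hence $|S'|\le K$, $|S''|\le2K^2$, and $D(\cdot,h)$ is $2K^2(1+h)$-Lipschitz. Define
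$$Q_t=\frac{z_t^\top B(p_t)z_t}{M},\qquad P_t=p_t-\alpha Q_t.$$
If $v_t\le4K$, then $|P_t-p_t|\le4K^2\alpha\le\omega$.

*The event.* Write $\xi_t=(\xi_t^y,\xi_t^z)$. Let $\mathcal L_t$ be the span of $(1,0)$ and the four vectors $(0,w)$ with $w\in\{z_t,Az_t,Bz_t,BAz_t\}$, where $A$ and $B$ are evaluated at $p_t$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal L_t$. Define $\mathcal E_T$ as the event that, for all $t\le T$,
$$\|\Pi_t\xi_t\|\le\zeta,\qquad \big|\|\xi_t\|^2-1\big|\le\zeta,\qquad \big|(\xi_t^z)^\top B(p_t)\xi_t^z-S'(p_t)\big|\le\zeta.\tag{7}$$

For every rule, $x_t$ is independent of $\xi_t$. Since $\dim\mathcal L_t\le5$, the first inequality fails with probability at most $10e^{-d\zeta^2/10}$.

For the other two, recall that a standard normal variable $g$ satisfies $\mathbb Ee^{u(g^2-1)}\le e^{2u^2}$ for $|u|\le1/4$. Let $Y$ be symmetric with $\|Y\|\le K$, and let $0<\zeta\le1$. Diagonalizing $Y$ and applying Chernoff's bound gives
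$$\Pr\big(|\xi^\top Y\xi-\operatorname{tr}Y/d|>\zeta\big)\le2e^{-d\zeta^2/(8K^2)}.\tag{8}$$
Apply (8), conditionally on $x_t$, to $Y=I$ and to $Y=\operatorname{diag}(0,B(p_t))$. A union bound gives (3).

From now on we work on $\mathcal E_T$, drop the index $t$, and mark time $t+1$ with a superscript $+$. With $\phi'$ evaluated at $2z^\top Az/M$, iteration (1) reads
$$z^+=z-\eta\phi'Az-\eta\xi^z,\tag{9}$$
$$p^+=p-\alpha\eta\,(U'(p)+W)-2\eta\sqrt{\alpha/M}\,\xi^y,\qquad W=\frac{2\phi'\,z^\top A'z}{M}.\tag{10}$$
The component of $(0,z^+)$ orthogonal to $\mathcal L$ is $-\eta(\xi-\Pi\xi)$. Therefore
$$\|z^+\|^2\ge\eta^2(1-\zeta-\zeta^2)\ge\eta^2/4.\tag{11}$$

*Part (a).* Let $\|z\|\ge r$. If $\eta\ge2r$, then (11) gives $\|z^+\|\ge r$. Assume $\eta<2r$. Projecting (9) onto $z$ gives
$$\|z^+\|\ge\|z\|-\eta\phi'\,\frac{z^\top Az}{\|z\|}-\eta\zeta.$$
If $\|z\|\le2r$, the argument of $\phi'$ lies in $[8K,32K^2]$. On this interval $\phi'\le-c_\phi$ for some $c_\phi>0$ depending only on $K$. Since $\zeta\le\alpha^{3/2}r$, we get
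$$\|z^+\|\ge\|z\|+\eta(c_\phi r-\zeta)\ge r.$$
If $\|z\|>2r$, then $\|z^+\|\ge2r(1-2rK)-2r\zeta\ge r$.

*Part (b).* Here $\phi'=1$ and $\eta K\le1$, so $\|z-\eta Az\|\le(1-\eta)\sqrt M$. The vector $(0,z-\eta Az)$ lies in $\mathcal L$. By (7) and (9),
$$v^+\le(1-\eta)^2+\frac{2\eta\zeta}{\sqrt M}+\eta h(1+\zeta)\le1-\eta\big(1-\eta-2\alpha^{3/2}-\zeta\big)\le1.$$

*Part (c).* Since $\|z^+\|\le r$, (11) gives $\eta\le2r\le1$ and $\eta h\le16K$. Also $W=O(1)$. By (7) and (10),
$$p^+-p=-\alpha\eta\,(U'(p)+W)+O(\alpha^2\eta)=O(\alpha\eta).\tag{12}$$
Expanding with (9), and keeping $B=B(p)$ fixed, we have
$$(z^+)^\top Bz^+-z^\top Bz=-2\eta\phi'\,z^\top BAz+\eta^2(\phi')^2z^\top ABAz-2\eta\langle B(z-\eta\phi'Az),\xi^z\rangle+\eta^2(\xi^z)^\top B\xi^z.$$
After division by $M$, the four terms are as follows.

- The first is $-\eta W$, by (6).
- The second is $O(\eta^2)=O(M\eta h)=O(\alpha\eta h)$.
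- The third is $O(\eta\zeta/\sqrt M)=O(\alpha\eta)$, by the first inequality in (7).
- The fourth is $\eta hS'(p)+O(\alpha\eta h)$, by the third inequality in (7).

Replacing $B(p)$ by $B(p^+)$ in $(z^+)^\top Bz^+/M$ changes it by $O(|p^+-p|)=O(\alpha\eta)$. Hence
$$Q^+-Q=\eta\big(hS'(p)-W\big)+O\big(\alpha\eta(1+h)\big).$$
When we subtract $\alpha$ times this from (12), $W$ cancels:
$$P^+-P=\alpha\eta D(p,h)+O\big(\alpha^2\eta(1+h)\big).$$
Since $|D(p,h)|\le K(1+h)$ and $\eta(1+h)=O(1)$, we obtain $|P^+-P|=O(\alpha)\le\omega$.

Finally, $|q-P|\le\omega$ implies $|q-p|\le\omega+O(\alpha)$. Thus
$$|D(q,h)-D(p,h)|\le\big(\gamma/8+O(\alpha)\big)(1+h).$$
This proves (4) for small $c_0$. ∎

**Proof of Lemma 2.** By Lemma 1(a), $v_\tau<4K$ for all $\tau\le t$, so Lemma 1(c) applies to every step before time $t$. We have $P_1\le\omega\le q_1$ and $P_t\ge p_t-\omega>q_N$.

Let $\tau_j$ be the first time with $P_{\tau_j+1}>q_j$. Then $\tau_j<t$, and
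$$q_j-\omega<P_{\tau_j}\le q_j<P_{\tau_j+1}\le q_j+\omega.$$
Since $q_j+\omega<q_{j+1}$, the times are strictly increasing. The increment at $\tau_j$ is positive, so (4) with $q=q_j$ gives the claim. ∎

**Proof of Lemma 3.** By Lemma 1(b), $v_t\le1$ throughout. Since $h_t\le1$, the right side of (4) is at most $\gamma\alpha\eta(t)/2$.

For (a), let $P_t\ge u-\omega$. If $P_t\le u+\omega$, then (4) with $q=u$ gives $P_{t+1}\ge P_t$. Otherwise $P_{t+1}\ge P_t-\omega>u$.

For (b), suppose that the conclusion fails. By (a), every $P_t$ with $t_0\le t\le\max J+1$ is then within $\omega$ of $[u,u']$. By (4), each step in $J$ increases $P$ by at least $\gamma\alpha\eta(t)/2$. The total increase is at least $u'-u+1>u'-u+2\omega$, a contradiction. ∎

## Appendix B.

**Proof of Theorem 1.**

*Construction.* Fix two $C^\infty$ functions on $\mathbb R$.

- The bump $\chi$ takes values in $[0,1]$, vanishes outside $(0,1)$, and is strictly increasing on $[0,1/2]$. It has $\chi(1/2)=1$ and $\int\chi=1/2$.
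- The function $\psi$ is odd and nondecreasing, with $\psi(u)=u$ for $|u|\le7/8$ and $\psi(u)=1$ for $u\ge2$.

Put $p^*=2n+3+(n+6)/\gamma$. Define $S$ and $U$ by $S(0)=0$, $U(p^*)=0$ and
$$S'(p)=\sum_{i=1}^n\big[\chi(p-2i+1)-\chi(p-2i)\big],$$
$$U'(p)=\gamma\psi(p-p^*)+\frac1M\sum_{i=1}^n\big[b_i\chi(p-2i)-a_i\chi(p-2i+1)\big].$$
Let $A(p)=\exp\big(\tfrac d{d-1}S(p)\big)I$, so that $S=\frac1d\ln\det A$ as required.

The bumps have disjoint interiors, $0\le S\le1$, and $S=0$ outside $[1,2n+1]$. Hence the first three derivatives of $U$ and $A$ are bounded by absolute constants, and the bounds of Assumption 2 hold with an absolute $K$. Take $\alpha=c_0\gamma$ and $c=c_0^3/(10K^2)$, and define $f$ by (2). Then $M\le\alpha$, and (3) gives the stated probability. The drift is
$$D(p,h)=-\gamma\psi(p-p^*)+\sum_{i=1}^n\Big[\chi(p-2i+1)\Big(\frac{a_i}M-h\Big)+\chi(p-2i)\Big(h-\frac{b_i}M\Big)\Big].\tag{13}$$

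*Properties of $f$.* Write $f(x)=MF(x/\sqrt M)$, where
$$F(y,z)=\tfrac14U(2\sqrt\alpha\,y)+\tfrac14\phi\big(2z^\top A(2\sqrt\alpha\,y)z\big).$$
The second term is constant when $\|z\|^2\ge17K^2$. So the first three derivatives of $F$ are bounded in operator norm by an absolute constant. Therefore
$$\|\nabla f\|\le C\sqrt M,\qquad \|\nabla^2f\|\le C,\qquad \|\nabla^3f\|\le C/\sqrt M.\tag{14}$$
Integrating $U'$ from $p$ to $p^*$ gives
$$U(p)\ge\gamma(p^*-2n-3)-n=6\qquad\text{for }p\le2n+1.\tag{15}$$
For $p\ge2n+1$ we have $U'=\gamma\psi(p-p^*)$. Thus $U\ge0$ everywhere, with equality only at $p^*$. Since $\phi$ vanishes only at $0$, the unique global minimizer is the point $x^*=(y^*,0)$ with $p=p^*$.

On $[2i,2i+1/2]$, the derivative $U'$ increases strictly from $-\gamma$ to $b_i/M-\gamma>0$. This gives $n$ further strict local minimizers with $z=0$.

Let $\Omega=\{|p-p^*|\le7/8,\ \|z\|^2\le M\}$. On $\Omega$,
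$$f(y,z)=\frac{\gamma\alpha}2(y-y^*)^2+\frac12\|z\|^2\le\frac{M\gamma}8+\frac M2\le\frac{3M}4.\tag{16}$$

*Part 1.* We work on $\mathcal E_T$ and apply Lemma 3 with $H=[0,1]$. By (13), each integer $0,1,\dots,2n+1$ is a door. Also $P_1=0$. Formula (13) further gives $D(q,h_t)\ge\gamma$ in the following cases:

- $t\in I_1$ and $q\in[0,2]$;
- $t\in I_i$ and $q\in[2i-1,2i]$;
- $t\in J_i$ and $q\in[2i,2i+1]$.

Take $C\ge6/c_0$, so that every block has mass at least $6/(\gamma\alpha)$. Applying Lemma 3 to the blocks in order shows that $P_t\ge2n+1-\omega$ at all times after $J_n$.

Now consider any time with $P_t\ge2n+1-\omega$ and $|P_t-p^*|\ge3/4$. Apply (4) with $q=\max\{P_t,2n+1\}$. At this point $D=-\gamma\psi(q-p^*)$, which points toward $p^*$ and has size at least $3\gamma/4$. So the step moves $P$ toward $p^*$ by at least $\gamma\alpha\eta(t)/4$ and at most $\omega$.

It follows that the interval $|P-p^*|\le3/4+\omega$ cannot be left. It also cannot be jumped over, and $P_1$ lies to its left. Hence it has been entered once the mass after $J_n$ reaches $4p^*/(\gamma\alpha)\le Cn\gamma^{-3}$. From then on $|p_t-p^*|\le3/4+2\omega\le7/8$ and $v_t\le1$, so $x_t\in\Omega$.

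*Part 2.* Let $f(x_t)<3M/2$. Both terms of (2) are nonnegative, so $U(p_t)<6$ and the value of $\phi$ is below $6$. The first inequality and (15) give $p_t>2n+1$. The second gives $v_t<3<4K$.

Apply Lemma 2 with $q_j=j+1/2$ for $j=1,\dots,2n$. Put $t_i=\tau_{2i-1}$ and $t_i'=\tau_{2i}$. By (13), $h=h_{t_i}$ satisfies
$$\gamma+\frac{a_i}M-h+\frac\gamma4(1+h)>0.$$
The left side decreases in $h$. It is nonpositive at $h=a_i/M+2\gamma$, because that value is at most $3$. Hence $\eta(t_i)<a_i+2\gamma M$.

Similarly, $h=h_{t_i'}$ satisfies
$$\gamma+h-\frac{b_i}M+\frac\gamma4(1+h)>0.$$
The left side increases in $h$ and is negative at $h=b_i/M-2\gamma\le1$. Hence $\eta(t_i')>b_i-2\gamma M$. ∎

**Proof of Corollary 1.** Put $\gamma=(1-1/s)/16$ and $M=c\gamma$, so that $M-m=16\gamma M$. Apply Theorem 1 with
$$a_i=m+4\gamma M,\qquad b_i=M-4\gamma M.\tag{17}$$
Let $2c_s=c\gamma^3M$, and let $C_s\ge C\gamma^{-3}/m$ be an integer. A block of $k$ iterations in the band has mass at least $km$. Part 1 therefore follows from part 1 of Theorem 1.

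The interval $[a_i+2\gamma M,\,b_i-2\gamma M]$ is the middle quarter of the band. By part 2 of Theorem 1, reaching $f<3M/2$ on $\mathcal E_T$ requires $n$ upward crossings of this interval, and hence $n$ increases. Taking $T=\lfloor e^{c_sd}\rfloor$ proves part 3.

For part 2, repeat $n$ times the pattern of $C_s$ steps of size $m$ followed by $C_s$ steps of size $M$. Then take $C_sn$ steps of size $M$. Put $\mu=\gamma\alpha$ and $k_0=2/(\mu M)$, so that the subsequent steps are $\eta(t_0+k)=2/(\mu(k+k_0))\le M$.

Let $\tilde x_t$, for $t\ge t_0$, be SGD on the quadratic (16) with the same steps and noise. Start it at $x_{t_0}$ if $x_{t_0}\in\Omega$, and at $x^*$ otherwise. On $\mathcal E_{t_0+k}$, the iterates $x_t$ remain in $\Omega$ for $t_0\le t\le t_0+k$, so $x_{t_0+k}=\tilde x_{t_0+k}$.

Write $e_k=\mathbb E\|\tilde x_{t_0+k}-x^*\|^2$ and $j=k+k_0\ge2$. The Hessian of the quadratic has eigenvalues $\mu$ and $1$. Hence
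$$e_0\le\frac M{4\alpha}+M\le2,\qquad e_{k+1}\le\Big(1-\frac2j\Big)e_k+\frac4{\mu^2j^2}.$$
Let $E_0=\max\{4/\mu^2,2k_0\}$. Since $(j-1)/j^2\le1/(j+1)$, induction gives $e_k\le E_0/(k+k_0)$. The quadratic is at most $\frac12\|x-x^*\|^2$. Taking also $C_s\ge E_0$, Markov's inequality completes the proof. ∎

## Appendix C.

**Proof of Theorem 2.** By Lemma 1(b), $v_t\le1$ throughout.

For part 1, suppose that $p_t\ge q+\gamma$. Lemma 2 with $N=1$ gives some $h\in[m/M,1]$ with $D(q,h)>-\gamma/2$. This contradicts $D(q,h)\le D^+(q)\le-\gamma$.

For part 2, put $D_0=D(\cdot,m/M)$ and $D_1=D(\cdot,1)$. Both are $4K^2$-Lipschitz. Since $D$ is affine in $h$, a point where both are at least $2\gamma$ is a door for $H=[m/M,1]$.

We construct such points starting from $u_0=0$. Given $u_{j-1}<q$, choose $i_j\in\{0,1\}$ with $D_{i_j}(u_{j-1})\ge3\gamma$. Let $u_j$ be the first point of $[u_{j-1},q]$ at which $D_{i_j}=2\gamma$, or $u_j=q$ if there is none. Then $D_{i_j}\ge2\gamma$ on $[u_{j-1},u_j]$.

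If $u_j<q$, the Lipschitz bound gives $u_j-u_{j-1}\ge\gamma/(4K^2)$. Moreover, $D^+(u_j)\ge3\gamma$ forces $D_{1-i_j}(u_j)\ge3\gamma$, so $u_j$ is a door. The construction therefore ends with $u_N=q$ for some $N\le\lceil4K^2q/\gamma\rceil$.

In the $j$-th sweep, choose the low block if $i_j=0$ and the high block if $i_j=1$. On that block, $h_t$ is within $\gamma/K$ of the corresponding end of $H$. Since $|S'|\le K$, we have $D(\cdot,h_t)\ge\gamma$ on $[u_{j-1},u_j]$.

We start with $P_1\ge u_0-\omega$. Applying Lemma 3 for $j=1,\dots,N$ gives a time $t\le T+1$ with $P_t>q+\omega$. At that time $p_t\ge q$. ∎

## Appendix D.

**Proof of Theorem 3.** Write $g_t=\nabla f(x_t)$, $\bar\eta=\max_{t\le T}\eta(t)$ and $R=\Gamma T\bar\eta$. Define
$$X_t=\frac{\langle x_{t+1}-x_t,\ g_t+g_{t+1}\rangle}{2\eta(t)}.$$
The error bound for the trapezoidal rule gives
$$f(x_{t+1})-f(x_t)\le\eta(t)X_t+\frac\rho{12}\|x_{t+1}-x_t\|^3.\tag{18}$$
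By (8) with $Y=I$ and $K=\zeta=1$, all $\|\xi_t\|$ with $t\le T$ are at most $2$, except with probability $2Te^{-d/8}$. In that case, for all $t\le T$,
$$\|x_{t+1}-x_t\|\le\Gamma\eta(t),\qquad X_t\le G\Gamma,\qquad \|x_{t+1}-x_1\|\le R.\tag{19}$$

*A bound on every block.* The transition density of step $t$ is
$$k_t(x,x')=\Big(\frac d{2\pi\eta(t)^2}\Big)^{d/2}\exp\Big(-\frac{d\,\|x'-x+\eta(t)\nabla f(x)\|^2}{2\eta(t)^2}\Big).$$
Expanding the squares yields
$$\ln\frac{k_t(x_{t+1},x_t)}{k_t(x_t,x_{t+1})}=2dX_t+\frac d2\big(\|g_t\|^2-\|g_{t+1}\|^2\big).\tag{20}$$
The coefficient of the last term does not depend on the step size, so that term telescopes. For $1\le i\le j\le T$, let
$$Z_{ij}=\mathbf 1\{\|x_{j+1}-x_1\|\le R\}\prod_{t=i+1}^j\frac{k_t(x_{t+1},x_t)}{k_t(x_t,x_{t+1})}.$$
In the integral for $\mathbb EZ_{ij}$, the forward densities cancel the denominators. Bound the density of $x_{i+1}$ by $(d/(2\pi\eta(i)^2))^{d/2}$, and integrate over $x_{i+1},\dots,x_j$ in that order. Each reversed density integrates to one.

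The remaining integral is the volume of a ball of radius $R$, which is at most $(2\pi eR^2/d)^{d/2}$. Hence
$$\mathbb EZ_{ij}\le\big(\sqrt e\,R/\eta(i)\big)^d.$$
By Markov's inequality, $Z_{ij}\le(eR/\eta(i))^d$ for all $i\le j$, except with probability $T^2e^{-d/2}$. This event and (19) hold together with probability at least $1-3T^2e^{-d/8}$. When they do, (20) gives
$$\sum_{t=i}^jX_t\le G\Gamma+\frac{G^2}4+\frac12\Big(1+\ln\frac R{\eta(i)}\Big).$$
If $\eta(i)\ge\bar\eta/T$, then $R/\eta(i)\le\Gamma T^2$. Using $1+\ln\Gamma\le\Gamma$, we obtain in this case
$$\sum_{t=i}^jX_t\le\ln T+2\Gamma^2.\tag{21}$$

*Summation over levels.* For any $\tau\le T$,
$$\sum_{t\le\tau}\eta(t)X_t=\int_0^{\bar\eta}\ \sum_{t\le\tau:\ \eta(t)>u}X_t\ du.$$
By (19), the levels $u\le\bar\eta/T$ contribute at most $\bar\eta G\Gamma\le V\Gamma^2$.

For $u>\bar\eta/T$, the set $\{t\le\tau:\eta(t)>u\}$ consists of at most
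$$N(u)=\#\{t\le T:\eta(t-1)\le u<\eta(t)\}$$
maximal blocks, and (21) applies to each. Since $\int_0^\infty N(u)\,du=V$, these levels contribute at most $V(\ln T+2\Gamma^2)$. Summing (18) over $t\le\tau$ and using (19) proves (5). ∎

**Proof of Corollary 2.** Let $m=M/s$, $\gamma=(1-1/s)/16$ and $M\le c\gamma$. Take the function of Theorem 1 with the levels (17). Alternate $n$ blocks at $m$ with $n$ blocks at $M$, starting at $m$, each of length $\lceil6/(\gamma\alpha m)\rceil$. Then $T\le C_s'n/M$ and $V=m+n(M-m)$. Since $n\ge1/(s-1)$, we have $V\le2n(M-m)$.

By (14), $G\le1$ for small $M$, and
$$\rho\sum_{t\le T}\eta(t)^3\le CM^{5/2}T\le C_s'\sqrt M\,V$$
after enlarging $C_s'$.

Since $b_i-a_i=8\gamma M$ and $\int\chi=1/2$,
$$U(2n+1)-U(0)=4n\gamma-(2n+1)\gamma\ge n\gamma.$$
On $\mathcal E_T$, the applications of Lemma 3 in the proof of Theorem 1 show that $P_t>2n+1$ for some $t\le T+1$. At the first such time, $|p_t-(2n+1)|\le2\omega$. Hence
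$$U(p_t)-U(0)\ge n\gamma-2K\omega\ge n\gamma/2.$$
Because $\phi\ge0$ and $z_1=0$,
$$f(x_t)-f(x_1)\ge\frac{Mn\gamma}8=\frac{n(M-m)}{128}\ge\frac V{256}.$$
The probability bound follows from (3) with $c_s'=c\gamma^3$. ∎
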